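\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Phylogeny of Mixture Models on Large Trees:\\
From Logarithmic to Stretched-Exponential Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sites are needed to reconstruct a phylogeny on $n$ taxa when the sites share a topology but not their branch lengths. Each edge has a nominal length in a fixed interval $[f,g]$. The data come from a mixture, with any number of components, in which every length is within $\delta$ of its nominal value. For $\delta=0$, polynomially many sites always suffice. In the two-state symmetric (CFN) model we prove the following for every fixed, sufficiently small $\delta>0$. The topology is identifiable for all $n$. The worst-case number of sites is $\Theta(\log n)$ if $g$ is below the Kesten--Stigum threshold, and $\exp(n^{\Theta(\delta^2)})$ if $g$ is above it. The lower bound comes from mixtures on two different trees that agree on every set of $n^{\Omega(\delta^2)}$ leaves, which we obtain by convex duality. The upper bounds come from linear tests that correct the heterogeneity recursively. We also show that in Kimura's 3-parameter model, with fixed positive rates and $g$ sufficiently large, polynomially many sites suffice if and only if two of the three rates are equal.
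\end{abstract}

\section{Introduction}

The sites of an alignment can disagree about branch lengths even when they agree about the tree. This is called heterotachy, and it is modeled by a mixture of trees with one topology. \v{S}tefankovi\v{c} and Vigoda \cite{SV} showed that such mixtures divide the standard mutation models into two classes. In the Jukes--Cantor (JC) and Kimura 2-parameter (K2) models, a linear test determines the topology of every mixture. In the Cavender--Farris--Neyman (CFN) and Kimura 3-parameter (K3) models, two topologies can generate the same distribution. They also found that the CFN model regains a linear test on four leaves once the branch lengths are confined to a short interval.

The last result suggests that mild heterogeneity is harmless. Four leaves cannot settle this, because the leaves of a quartet in a large tree are joined by long paths, along which small variations add up. We answer the question on large trees. A sufficiently small amount of heterogeneity, independent of the size of the tree, preserves identifiability. When the branches are short it also preserves the logarithmic sequence length of the homogeneous model. When they are long, any fixed positive amount raises the worst-case sequence length from polynomial to stretched exponential.

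We first describe the model. We then state the results and compare each with earlier work.

\subsection{Background}

All trees are binary, with leaves labeled $1,\dots,n$. In the CFN model every vertex $v$ has a state $\sigma_v\in\{\pm1\}$. The state at an arbitrary root is uniform. Along an edge $e$ of length $\ell_e>0$ the state changes with probability $(1-\theta_e)/2$, where $\theta_e=e^{-\ell_e}$, independently for different edges. We write $\mu_{T,\ell}$ for the distribution of the leaf states. One sample from it is a \emph{site}. In this normalization the Kesten--Stigum threshold, given by $2\theta^2=1$, is
\[
g^*=\tfrac12\ln 2 .
\]

Suppose that all lengths lie in $[f,g]$, where $0<f\le g$, and that all sites have the same lengths. Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{ESSW} proved that $n^{O(1)}$ sites determine $T$ with high probability. For $g>g^*$, Mossel \cite{Mossel} proved that $n^{\Omega(1)}$ sites are necessary. For $g<g^*$, Steel conjectured that $O(\log n)$ sites suffice. This was proved for balanced trees in \cite{Mossel}, and for general trees with discretized lengths by Daskalakis, Mossel and Roch \cite{DMR}; see also \cite{MHR,RochSly}.

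\subsection{Mixture Models}

\begin{definition}
Let $0\le\delta<\min_e\ell_e$. A \emph{$\delta$-mixture on $(T,\ell)$} is a finite convex combination $\sum_i q_i\,\mu_{T,\ell^{(i)}}$ with $|\ell^{(i)}_e-\ell_e|\le\delta$ for all $i$ and $e$. We call $\ell$ the \emph{nominal} lengths.
\end{definition}

The number of components is not restricted. For $\delta<f\le g$, let $N(n;f,g,\delta)$ be the least $N$ for which some estimator has the following property. Given $N$ independent sites from any $\delta$-mixture on any $n$-leaf tree with nominal lengths in $[f,g]$, it returns the topology with probability at least $2/3$. The estimator knows only $f$, $g$ and $\delta$. If there is no such estimator, then $N(n;f,g,\delta)=\infty$.

Our upper bounds also hold under \emph{no common mechanism}. By this we mean that the sites are independent, and each has its own arbitrary lengths within $\delta$ of the nominal ones.

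\subsection{Sequence Length in the CFN Model}

The following is our main result.

\begin{theorem}\label{thm:main}
Consider the CFN model and fix $0<f\le g$. There are $\delta_0,c,C>0$, depending only on $f$ and $g$, such that for every $\delta\in(0,\delta_0]$ the following hold.
\begin{enumerate}
\item $N(n;f,g,\delta)$ is finite for every $n$. In particular, the topology is identifiable.
\item If $g<g^*$, then $N(n;f,g,\delta)=\Theta(\log n)$.
\item If $g>g^*$, then for all $n\ge n_0(f,g,\delta)$,
\[
\exp\big(n^{c\delta^2}\big)\le N(n;f,g,\delta)\le\exp\big(n^{C\delta^2}\big).
\]
\end{enumerate}
\end{theorem}

Some bound on the heterogeneity is necessary, since CFN mixtures in general are non-identifiable \cite{SSH,SV,MS,MMS}. Generic identifiability results for large trees \cite{RhodesSullivant,KS} limit the number of components and do not bound the sequence length.

Mossel and Roch obtained polynomial sequence length for two kinds of mixtures. In \cite{MRrates} the components are scalings of one tree. In \cite{MRmix} there are boundedly many components, on typical and hence very different topologies, and mixtures of similar phylogenies are posed as an open problem. Theorem~\ref{thm:main} shows that polynomial bounds do not extend to mixtures of arbitrarily many nearly identical phylogenies. Steel \cite{Steel} studied consistency under no common mechanism, and suggested that finite-state models might need far longer sequences there. Our results confirm this for CFN and K3, while for JC the loss is at most polynomial. We know of no earlier superpolynomial lower bound for an identifiable class of same-topology mixtures with bounded branch lengths.

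Theorem~\ref{thm:main} is a worst-case asymptotic statement. The constant $c$ is small, the hard mixtures may have very many components, and we make no claim about the running time of our estimators.

\subsection{Mixtures That Agree on Small Sets of Leaves}

The lower bound applies to every deep edge of every tree with long enough branches. The \emph{depth} of an internal edge $e_0$ is the least number of edges between an endpoint of $e_0$ and a leaf. A nearest-neighbor interchange (NNI) across $e_0$ regroups the four subtrees adjacent to $e_0$, and each edge keeps its nominal length.

\begin{theorem}\label{thm:lower}
Consider the CFN model. Fix $0<\delta\le1/2$ and $\delta<f\le g$, and let $D$ be sufficiently large. Let $(T,\ell)$ have lengths in $[f,g]$, and let $T'$ be obtained by an NNI across an edge of depth at least $D$.
\begin{enumerate}
\item There are $\delta$-mixtures on $(T,\ell)$ and $(T',\ell)$ that have the same marginal on every set of at most $\exp(\delta^2D/20)$ leaves.
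\item If $\Delta=f+\delta-g^*>0$, there are $\delta$-mixtures on $(T,\ell)$ and $(T',\ell)$ whose total variation distance is at most
\[
\exp\Big(-\exp\Big(\frac{\delta^2\Delta D}{21(1+\Delta)}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

Part 1 holds on both sides of the threshold. So even when $O(\log n)$ sites suffice, the topology need not be determined by the pairwise distances, or by the exact distributions of all quartets. Part 2 makes the sequence length doubly exponential in the depth, whereas for homogeneous data it is singly exponential \cite{ESSW}. It also covers the critical case $g=g^*$, where it gives $N(n;f,g,\delta)\ge\exp(n^{\Omega(\delta^3)})$.

\subsection{A Dichotomy for Kimura's Models}

The K3 model has three substitution rates $r_1,r_2,r_3$. It is the K2 model when two of them are equal, and the JC model when all three are. We fix one rate matrix for all edges and sites, which is the common rate framework of \cite{SV}. The length of an edge is its time, and $\delta$-mixtures and $N$ are defined as before.

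\begin{theorem}\label{thm:K3}
Consider the K3 model with fixed rates $r_1,r_2,r_3>0$, and fix $0<\delta<f\le g$.
\begin{enumerate}
\item If two of the rates are equal, then $N(n;f,g,\delta)\le n^{O(1)}$.
\item If the rates are distinct and $2g\min_i r_i>g^*$, then $N(n;f,g,\delta)\ge\exp(n^{\Omega(1)})$.
\item For any rates, if $\delta$ is sufficiently small in terms of $f$, $g$ and the rates, then $N(n;f,g,\delta)$ is finite for every $n$.
\end{enumerate}
\end{theorem}

Part 1 is a short consequence of Lake's invariants \cite{Lake,SV,Steel} and of \cite{ESSW}, and we include it for contrast. It was shown in \cite{SV} that almost every K3 rate matrix has no linear test when the lengths are unrestricted. Part 2 shows that the division between K2 and K3 persists under arbitrarily small heterogeneity, as a division between polynomial and stretched-exponential sequence length.

\subsection{Outline of Paper}

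Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hide} contains the main step, a duality argument which shows that a deep subtree can imitate a large change in the length of its top edge. Section~\ref{sec:lower} derives Theorem~\ref{thm:lower} and the lower bounds in Theorem~\ref{thm:main}. Section~\ref{sec:upper} constructs linear tests and proves the upper bounds. Section~\ref{sec:K3} proves Theorem~\ref{thm:K3}.

\section{Preliminaries}\label{sec:prelim}

Consider a tree with root $\rho$, a set $S$ of leaves, and a vector $x$ indexed by the edges. Let $M_S(x)$ be the product of $x_e$ over the edges $e$ that have an odd number of elements of $S$ below them, and let $\sigma_S=\prod_{v\in S}\sigma_v$. Each $\sigma_v$ is $\sigma_\rho$ times a product of independent edge signs with means $\theta_e$. Hence
\begin{equation}\label{eq:fourier}
\E[\sigma_S\mid\sigma_\rho]=\sigma_\rho^{|S|}M_S(\theta).
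\end{equation}
Given nominal lengths $\ell$, we write the actual parameters as $\theta_e=e^{-\ell_e}x_e$ and call $x_e$ the \emph{multiplier} of $e$. Then $M_S(\theta)=M_S(e^{-\ell})M_S(x)$. For a measure $\nu$ we write $\nu(F)=\int F\,d\nu$.

The \emph{planted tree of height $h$} is a single edge from the root followed by a complete binary tree. It has $2^{h-1}$ leaves, each $h$ edges from the root. A \emph{clade} of an unrooted tree is one of the two subtrees left by deleting an edge, rooted at the endpoint of that edge. A \emph{cherry} is a pair of leaves with a common neighbor.

A linear test is a function of one site whose mean is positive on one set of distributions and negative on another. We pass from tests to estimators in a standard way. A \emph{hypothesis} is a topology together with a set of distributions of a site.

\begin{lemma}\label{lem:tournament}
Consider finitely many hypotheses. Suppose that for each two hypotheses $H,H'$ with different topologies there is a function $t_{H,H'}=-t_{H',H}$, with values in $[-2,2]$, whose mean is at least $\eta>0$ under every distribution in $H$. Suppose that for each $H$ at most $Q$ distinct functions $t_{H,H'}$ occur. Then $\lceil8\eta^{-2}\ln(3Q)\rceil$ independent sites, each drawn from some distribution in the true hypothesis, determine the topology with probability at least $2/3$.
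\end{lemma}

\begin{proof}
Say that $H$ beats $H'$ if the empirical mean of $t_{H,H'}$ is positive. Return the topology of a hypothesis that beats all hypotheses with other topologies. By Hoeffding's inequality, with $N$ sites the true hypothesis does so with probability at least $1-Qe^{-N\eta^2/8}$. In that event no hypothesis with another topology does.
\end{proof}

\section{Imitating a Large Change in One Branch Length}\label{sec:hide}

In this section $0<\delta\le1/2$ and $\omega=e^\delta<2$. The allowed multipliers are those in $[1/\omega,\omega]$.

\begin{lemma}\label{lem:key}
Fix $R_0>1$, and let $h$ be sufficiently large. For every $R\in(1,R_0]$ there are finitely supported probability measures $\nu^+,\nu^-$ on the allowed multipliers of the planted tree of height $h$ such that
\[
\nu^+(M_S)=R^{\,|S|\bmod2}\,\nu^-(M_S)\qquad\text{whenever }|S|\le\exp(\delta^2h/20).
\]
\end{lemma}

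By \eqref{eq:fourier}, an observer of few leaves sees the change from $\nu^+$ to $\nu^-$ as lengthening the top edge by $\ln R$, which may be far larger than $\delta$.

We first construct such measures when the observed set is known in advance. We then show that, against low-degree polynomials, a deep subtree can almost be made silent. Finally we show that for any low-degree test, all but a few subtrees can be silenced, and this returns us to the first case.

\subsection{A known set of leaves}

\begin{lemma}\label{lem:known}
Let $V$ be the set of leaves of the planted tree of height $k\ge2$. For every $A\subseteq V$ there are a number $K_A\ge\omega^k/(|A|+1)$ and probability measures $\nu_A^+,\nu_A^-$ on multipliers in $\{1/\omega,\omega\}$ such that, for $s=\pm1$:
\begin{enumerate}
\item for $U\subseteq A$, we have $\nu_A^s(M_U)=K_A^{s}$ if $|U|$ is odd, and $\nu_A^s(M_U)=1$ if $|U|$ is even;
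\item for all $B\subseteq V$, we have $\nu_A^s\le16^{k|A\triangle B|}\,\nu_B^s$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=|V|=2^{k-1}$. We assign numbers $K_w$ and $J_w=\omega K_w$ to the non-root vertices $w$. For a leaf $v$, put $K_v=1$ if $v\in A$ and $K_v=m$ otherwise. For a vertex $w$ with children $1,2$, put
\[
K_w=\frac{1+J_1J_2}{J_1+J_2}.
\]
Then $1\le K_w\le\min(J_1,J_2)$ and $1/K_w\le1/J_1+1/J_2$. Let $o$ be the child of the root, and set $K_A=J_o$. It follows that $K_A\le m\omega^k$ and
\[
1/K_A\le\omega^{-k}\sum_{v\in V}1/K_v\le\omega^{-k}(|A|+1).
\]

To sample from $\nu_A^s$, give $o$ the sign $s_o=s$ and proceed downward. The children of $w$ receive signs $s_1,s_2$ with $s_1s_2=-s_w$, chosen with probability
\begin{equation}\label{eq:transition}
\frac{1+K_w^{s_w}}{(1+J_1^{s_1})(1+J_2^{s_2})}.
\end{equation}
The edge above $w$ receives the multiplier $\omega^{s_w}$. Explicitly, for $s_w=1$ the pairs $(+,-)$ and $(-,+)$ have probabilities $J_2/(J_1+J_2)$ and $J_1/(J_1+J_2)$. For $s_w=-1$ the pairs $(+,+)$ and $(-,-)$ have probabilities $1/(1+J_1J_2)$ and $J_1J_2/(1+J_1J_2)$. In both cases
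\begin{equation}\label{eq:moments}
\E[J_1^{s_1}\mid s_w]=\E[J_2^{s_2}\mid s_w]=K_w^{s_w},\qquad
\E[J_1^{s_1}J_2^{s_2}\mid s_w]=1 .
\end{equation}

Fix $U\subseteq A$, and consider the part of $M_U$ that comes from the edge above $w$ and the edges below $w$. Given $s_w$, its mean is $J_w^{s_w}$ if an odd number of elements of $U$ lie below $w$, and is $1$ otherwise. This holds at the leaves because $U\subseteq A$, and it passes to parents by \eqref{eq:moments}. The case $w=o$ is Part 1.

The set of possible sign configurations does not depend on $A$. By \eqref{eq:transition}, each has probability
\[
(1+K_A^s)\prod_w\frac{1+K_w^{s_w}}{1+J_w^{s_w}}\prod_{v\in V}\frac1{1+K_v^{s_v}}.
\]
Add one leaf to $A$, or remove one. The first factor changes by a ratio of at most $2m\omega^k$. In the middle product only the $k$ factors on the path to that leaf change. Each of them stays in $[1/\omega,1]$ if $s_w=1$, and in $[1,\omega]$ if $s_w=-1$. The last product changes by a ratio of at most $m$. The total ratio is at most $2m^2\omega^{2k}\le16^k$, which gives Part 2.
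\end{proof}

\subsection{Silencing a subtree}

\begin{lemma}\label{lem:curve}
Consider the complete binary tree of height $H$, and suppose that $\eps=\omega^{1-H}/(\omega-1)<1$. There are allowed multipliers $x(z)$, for $z\in[\eps,1]$, such that each $M_S(x(z))$ is a polynomial in $z$ of degree at most $|S|$. If $|S|$ is odd, this polynomial vanishes at $z=0$.
\end{lemma}

\begin{proof}
Let $y_0=z$, and let $y_j=z+(1-z)\omega^{j-H}$ for $1\le j\le H$. Then $y_H=1$ and $y_j\le y_{j+1}\le\omega y_j$, where the case $j=0$ uses $z\ge\eps$. Give the edges from level $j$ to level $j+1$ the multiplier $y_j/y_{j+1}$.

Let $n_j$ be the number of vertices at level $j$ with an odd number of elements of $S$ below them. Each such internal vertex has such a child, so $n_0\le n_1\le\dots\le n_H=|S|$. We have
\[
M_S(x(z))=y_0^{n_1}\prod_{j=1}^{H-1}y_j^{\,n_{j+1}-n_j},
\]
and $n_1\ge1$ when $|S|$ is odd.
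\end{proof}

At $z=0$ the subtree would carry no information about its root. This value is not allowed, but it can be simulated up to a small leak. We use Markov's inequality for polynomials, a standard tool for degree lower bounds (see, e.g., \cite{NS}).

\begin{lemma}\label{lem:markov}
Let $d\ge1$, and suppose that $p=64\eps d^4<1$. Let $\psi_1(q)$ be the average of $q$ over $[\eps,1]$, and let
\[
\psi_0(q)=(1-p)\,q(0)+p\,\psi_1(q).
\]
If $q$ is a polynomial of degree at most $d$ and $q\ge0$ on $[\eps,1]$, then $\psi_0(q)\ge0$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the maximum norm on $[\eps,1]$. Markov's inequality says that $\|q'\|\le2d^2\|q\|/(1-\eps)$. Hence $q\ge\|q\|/2$ on a subinterval of length $(1-\eps)/(4d^2)$, and so $\|q\|\le8d^2\psi_1(q)$. Iterating the inequality gives $\|q^{(j)}\|\le(4d^2)^j\|q\|$. Taylor expansion at $\eps$ now gives
\[
q(0)\ge q(\eps)-(e^{4\eps d^2}-1)\|q\|\ge-8\eps d^2\|q\|\ge-p\,\psi_1(q).\qedhere
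\]
\end{proof}

\subsection{No linear test of low degree}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set
\[
k=\Big\lfloor\frac{\delta h}{14\ln2}\Big\rfloor,\quad H=h-k,\quad d=\lfloor\omega^{k/2}\rfloor,\quad m=2^{k-1},\quad\Lambda=16^k,\quad\lambda=2m\Lambda,
\]
and define $\eps$ and $p$ as in Lemmas~\ref{lem:curve} and~\ref{lem:markov}. Since $28\ln2<20$, we have $d\ge\exp(\delta^2h/20)$ for large $h$. Since $H\ge13h/14$, we have $\omega^H\ge2^{13k}$. Also $d^4\le4^k$, so $p=O(2^{-11k})$ and $mp\Lambda\lambda=O(2^{-k})$. For large $h$, therefore, $p<1$ and
\begin{equation}\label{eq:eta}
\eta:=(1+p\Lambda\lambda)^m-1\le\frac1{12R_0},\qquad \omega^k>20R_0 .
\end{equation}

\emph{Duality.} Suppose that no two measures satisfy the required identities for all $|S|\le d$. Then the convex hulls of the vectors $(M_S(x))_{|S|\le d}$ and of the vectors $(R^{|S|\bmod2}M_S(x))_{|S|\le d}$, over allowed $x$, are disjoint compact sets. Separate them strictly, and absorb the threshold into the coefficient of $M_\emptyset=1$. We obtain a linear combination $G$ of the $M_S$ with $|S|\le d$ even, and a linear combination $F$ of those with $|S|\le d$ odd, such that $G-F>0>G-RF$. As $R>1$, this means that
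\begin{equation}\label{eq:sandwich}
0<F<G<RF\qquad\text{for all allowed multipliers.}
\end{equation}

Let $V$ be the set of $m$ vertices at level $k$. Below each $v\in V$ use the multipliers of Lemma~\ref{lem:curve}, with a separate variable $z_v$. From now on $x$ denotes the multipliers in the top $k$ levels. Each $M_S$ becomes
\begin{equation}\label{eq:term}
M_U(x)\prod_{v\in V}q_v(z_v),
\end{equation}
where $U$ is the set of $v\in V$ with an odd number of elements of $S$ below them. Here $|U|\equiv|S|\pmod2$, $\sum_v\deg q_v\le d$, and $q_v(0)=0$ for $v\in U$.

For $A\subseteq V$, obtain $F_A(x)$ and $G_A(x)$ from $F$ and $G$ by applying $\psi_1$ in $z_v$ for $v\in A$, and $\psi_0$ in $z_v$ for $v\notin A$. Applying Lemma~\ref{lem:markov} to \eqref{eq:sandwich}, one variable at a time, we get
\begin{equation}\label{eq:sandwichA}
0\le F_A\le G_A\le RF_A\qquad\text{for all allowed }x.
\end{equation}

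\emph{Choosing the set.} Let $\nu_A=\nu_A^++\nu_A^-$, with the measures of Lemma~\ref{lem:known}. Choose $A$ to maximize $\lambda^{-|A|}\nu_A(G_A)$, and put $W=\nu_A(G_A)$. We have $W>0$, because $G_V$ is an average of positive values. By Part 2 of Lemma~\ref{lem:known} and the choice of $A$,
\begin{equation}\label{eq:compare}
\nu_A(G_B)\le\Lambda^{|A\triangle B|}\lambda^{|B|-|A|}\,W\qquad\text{for all }B\subseteq V.
\end{equation}

We claim that $|A|\le d$. Otherwise every term \eqref{eq:term} has a constant $q_v$ for some $v\in A$. Since $\psi_0$ and $\psi_1$ agree on constants, this gives $\sum_{B\subseteq A}(-1)^{|B|}G_B=0$, and so $G_A\le\sum_{B\subsetneq A}G_B$. Then \eqref{eq:compare} yields
\[
W\le\big((1+\Lambda/\lambda)^m-1\big)W\le(\sqrt e-1)W,
\]
which is false. Thus $|A|\le d$, and $K:=K_A\ge\omega^{k/2}/2$. By \eqref{eq:eta}, $K^2>5R$.

\emph{Silencing the other subtrees.} Define
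\[
F^*=\sum_{B\supseteq A}(-p)^{|B\setminus A|}F_B,\qquad
G^*=\sum_{B\supseteq A}(-p)^{|B\setminus A|}G_B .
\]
These are obtained by applying $\psi_1$ in $z_v$ for $v\in A$, and $\psi_0-p\psi_1$ for $v\notin A$. The latter functional is a multiple of evaluation at $0$. Hence only the terms \eqref{eq:term} with $U\subseteq A$ survive. By Part 1 of Lemma~\ref{lem:known}, there are numbers $a,b$ such that
\[
\nu_A^s(F^*)=K^sa,\qquad\nu_A^s(G^*)=b\qquad(s=\pm1).
\]
By \eqref{eq:sandwichA} and \eqref{eq:compare}, both $|\nu_A^s(F^*-F_A)|$ and $|\nu_A^s(G^*-G_A)|$ are at most
\[
\sum_{B\supsetneq A}p^{|B\setminus A|}\nu_A(G_B)\le\eta W .
\]
Summing over $s$ gives $b\ge(1/2-\eta)W$, and so $\nu_A^-(G_A)\ge(1/2-2\eta)W\ge W/3$. Using \eqref{eq:sandwichA} once more,
\[
\frac aK\ge\nu_A^-(F_A)-\eta W\ge\frac W{3R}-\frac W{12R}=\frac W{4R},
\qquad
Ka\le\nu_A^+(F_A)+\eta W\le(1+\eta)W .
\]
Hence $K^2\le4R(1+\eta)<5R$, a contradiction.
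\end{proof}

\section{Lower Bounds in CFN}\label{sec:lower}

\subsection{Matching marginals}

We now place the two-component example of \cite{SV} around the edge $e_0$, and use Lemma~\ref{lem:key} to imitate its unequal pendant edges.

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lower}]
Let $e_0$ be the edge of the NNI, and let $h\le D$ be large. The first $h$ levels of the four subtrees at $e_0$ are planted trees of height $h$. Number them so that $T$ groups them as $12|34$ and $T'$ groups them as $13|24$. Keep $e_0$ at its nominal length, put $\theta=e^{-\ell_{e_0}}$, and choose $R\in(1,2e^g]$ with
\[
\theta\,(R+R^{-1})/2=1 .
\]
Take $\nu^\pm$ from Lemma~\ref{lem:key}, and let $s$ be a uniform sign. Given $s$, draw the multipliers of the four planted trees independently. Use $(\nu^s,\nu^{-s},\nu^s,\nu^{-s})$ in $T$, and $(\nu^s,\nu^s,\nu^{-s},\nu^{-s})$ in $T'$. Give every edge below level $h$ the length $\ell_e+\delta$. This defines two $\delta$-mixtures.

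Let $d=\lfloor\exp(\delta^2h/20)\rfloor$, and let $S$ be a set of at most $d$ vertices at level $h$. If $|S|$ is odd, then $\E\sigma_S=0$ in both mixtures. Suppose that $|S|$ is even. Let $S_i$ be its part in the $i$th planted tree, and let $I=\{i:|S_i|\text{ is odd}\}$. We can write $\nu^s(M_{S_i})=R^{s/2}L_i$ for $i\in I$ and $\nu^s(M_{S_i})=L_i$ for $i\notin I$, with $L_i$ independent of $s$. By \eqref{eq:fourier}, $\E\sigma_S$ is $\prod_iL_iM_{S_i}(e^{-\ell})$ times the following factor.
\[
\begin{array}{c|cccc}
I&\emptyset,\ 1234&12,\ 34&13,\ 24&14,\ 23\\\hline
T&1&1&\theta(R+R^{-1})/2&\theta\\
T'&1&\theta(R+R^{-1})/2&1&\theta
\end{array}
\]
The rows are equal. Hence \emph{any $d$ vertices at level $h$ have the same joint distribution in the two mixtures.} The states of any $d$ leaves are generated from those of at most $d$ vertices at level $h$, in the same way in both mixtures. Taking $h=D$ completes the proof.
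\end{proof}

\subsection{From marginals to total variation}

Above the threshold, the lower part of the tree erases almost all states at level $h$. Erasure decompositions are also used for the polynomial lower bounds, as in \cite{MRS}. Here an observer learns nothing unless more than $d$ states escape erasure at the same site.

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lower}]
Use the mixtures above with $h=\lfloor\Delta D/(1+\Delta)\rfloor$, so that $\Delta(D-h)\ge h$. Every edge below level $h$ has $2\theta_e^2\le e^{-2\Delta}$.

We recall the standard second moment bound (cf.\ \cite{EKPS}). Let $Y_v$ be the conditional mean of $\sigma_v$ given the leaves below $v$. If $v$ has children $1,2$, put $a=\theta_1Y_1$ and $b=\theta_2Y_2$. Then $Y_v=(a+b)/(1+ab)$. The law of $(a,b)$ has density $1+ab$ with respect to the product of its marginals, and these are symmetric. Since
\[
\frac12\Big(\frac{(a+b)^2}{1+ab}+\frac{(a-b)^2}{1-ab}\Big)=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2,
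\]
we get $\E Y_v^2\le\theta_1^2\E Y_1^2+\theta_2^2\E Y_2^2$. For $v$ at level $h$ this gives $\E Y_v^2\le e^{-2\Delta(D-h)}\le e^{-2h}$.

Let $P_v^\pm$ be the law of the leaves below $v$ given $\sigma_v=\pm1$. These laws are at total variation distance $\E|Y_v|\le e^{-h}$. So there are probability measures $P_v^0$ and $Q_v^\pm$ with
\[
P_v^\pm=(1-e^{-h})P_v^0+e^{-h}Q_v^\pm .
\]
We may therefore generate a site by marking each of the $2^{h+1}$ vertices at level $h$ independently with probability $e^{-h}$, and consulting the states of the marked vertices only. Given a marked set of size at most $d$, the two mixtures produce the same law. Their total variation distance is thus at most $(2^{h+1}e^{-h})^{d+1}$. For large $D$ this is at most $e^{-(d+1)}$, which implies the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
There are $(2n-5)!!$ topologies and $2^{nN}$ data sets, so $2^{nN}\ge\frac23(2n-5)!!$ and $N=\Omega(\log n)$.

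Now let $g>g^*$ and $\delta\le1/2$. Some $n$-leaf tree has an edge of depth at least $D=\lfloor\log_2n\rfloor-1$. Give all its edges the nominal length $g$, and apply Part 2 of Theorem~\ref{thm:lower} with $f=g$. Here $\Delta\ge g-g^*$, so the two mixtures are at distance at most $\exp(-e^{c'\delta^2D})$, where $c'>0$ depends only on $g$. An estimator that succeeds on both needs $N$ times this distance to be at least $1/3$.
\end{proof}

\section{Linear Tests on Large Trees}\label{sec:upper}

We estimate ancestral states and use them to compare distances between ancestors. The difficulty is that the attenuation of an estimate varies from site to site. We therefore pair each estimate with a second statistic that is attenuated by nearly the same factor.

\subsection{Decoders}

\begin{definition}
A \emph{decoder} for a tree with root $v$ is a pair $(F,G)$ of functions of the leaf states, with values in $[-1,1]$, such that flipping all leaves negates $F$ and preserves $G$. For given actual lengths, write
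\[
\E[F\mid\sigma_v]=\phi\,\sigma_v,\qquad\E[G\mid\sigma_v]=\gamma .
\]
The decoder has \emph{weight} at least $w>0$ if $\gamma\ge w$. It has \emph{error} at most $r$ if $e^{-r}\le\phi/\gamma\le e^r$.
\end{definition}

For a single leaf, $(\sigma_v,1)$ has weight $1$ and error $0$. In this subsection the nominal lengths are at most $g$, and decoders may depend on them. The actual lengths are positive and within $\tau$ of the nominal ones, where $0<\tau\le1/10$. All bounds hold for every such choice of actual lengths.

\begin{lemma}\label{lem:round}
If both children of $v$ have decoders with error at most $r$ and weight at least $w$, then $v$ has a decoder with error at most $\Phi(r)=\ln\cosh(r+\tau)$ and weight at least $e^{-2g}w^2/2$.
\end{lemma}

\begin{proof}
Let $\ell_1,\ell_2$ be the nominal lengths of the edges to the children, and let $t_i=e^{-\ell_i}$. Put
\[
F=\tfrac12(t_2F_1G_2+t_1G_1F_2),\qquad G=\tfrac12(t_1t_2G_1G_2+F_1F_2).
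\]
These are the numerator and denominator of the recursion for $Y_v$ in Section~\ref{sec:lower}, with each edge rescaled. Write $\theta_i\phi_i/(t_i\gamma_i)=e^{u_i}$, so that $|u_i|\le r+\tau$. By conditional independence,
\[
\gamma=\tfrac12t_1t_2\gamma_1\gamma_2(1+e^{u_1+u_2}),\qquad
\frac\phi\gamma=\frac{e^{u_1}+e^{u_2}}{1+e^{u_1+u_2}}=\frac{\cosh((u_1-u_2)/2)}{\cosh((u_1+u_2)/2)} .
\]
Both claims follow.
\end{proof}

Each round reduces the error but squares the weight, so we want to start from a decoder that is already fairly accurate. A nearest leaf has error $O(\tau\log n)$. The next lemma gains another factor of $\tau$, which is what matches the exponent of the lower bound. Its geometric coefficients follow the idea of Newman's rational approximation of $|x|$ \cite{Newman}.

\begin{lemma}\label{lem:newman}
Every rooted binary tree with at most $n$ leaves has a decoder with finite error and positive weight. For $n\ge n_0(\tau)$, the error is at most $9\tau^2\ln n$ and the weight is at least $\exp(-O_g(\log^2n))$.
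\end{lemma}

\begin{proof}
Put $K=e^{\tau\log_2n}$, $q=\lceil2\log_2K\rceil+1$ and $k=\lceil\log_2(2qK^2)\rceil$. Suppose first that some leaf $u$ is within $k$ edges of the root, at nominal distance $\ell_0$. Then $(\sigma_u,e^{-\ell_0})$ has error at most $\tau k$ and weight at least $e^{-gk}$.

Otherwise there are $2^k$ vertices at level $k$. Below each choose a leaf within $\log_2n$ edges, and let $V$ be the set of chosen leaves. For $u\in V$, let $y_u\in[1/K,K]$ be the product of the multipliers from level $k$ down to $u$. Let $Z$ be the average of the $y_u$. For $0\le j\le q$, let $A_j$ be the average of $\sigma_U/M_U(e^{-\ell})$ over the $j$-element sets $U\subseteq V$. By \eqref{eq:fourier}, $\E[A_j\mid\sigma_v]=\sigma_v^ja_j$, where $v$ is the root and $a_j$ is the average of $M_U(x)$.

For $u\notin U$, the ratio $M_{U\cup\{u\}}(x)/M_U(x)$ is within a factor $e^{\tau k}$ of $y_u$. If $|U|\le q$, then $U$ contains at most half of $V$ and at most half of $\sum_uy_u$, because $2^k\ge2qK^2$. So the average of $y_u$ over $u\notin U$ lies in $[Z/2,2Z]$. With $B=2e^{\tau k}$, we conclude that
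\[
Z/B\le a_{j+1}/a_j\le ZB\qquad(0\le j<q).
\]

Let $c_0=1$ and $c_{j+1}=2^{-j}Kc_j$, and define
\[
F=\sum_{j\le q\text{ odd}}c_jA_j,\qquad G=\sum_{j\le q\text{ even}}c_jA_j .
\]
The ratios $\rho_j=c_{j+1}a_{j+1}/(c_ja_j)$ satisfy $\rho_0\ge1/B$, $\rho_{q-1}\le B$ and $\rho_j\ge\rho_{j-1}/(2B^2)$. Hence the largest of the terms $c_0a_0,\dots,c_qa_q$ has a neighbor at least $1/(2B^2)$ times as large. The sums of the odd and of the even terms are therefore within a factor $2B^2(q+1)$ of each other. So the error is at most
\[
2\tau k+\ln(8(q+1))=\frac{4\tau^2\ln n}{(\ln2)^2}+O(\log\log n),
\]
and $4/(\ln2)^2<9$. Finally, $\gamma\ge c_0a_0=1$, while $|F|$ and $|G|$ are at most $(q+1)K^qe^{gq(k+\log_2n)}=\exp(O_g(\log^2n))$. Divide $F$ and $G$ by this bound.
\end{proof}

For short branches we start instead from recursive majority. We use the following result of Mossel \cite[Theorem 4.1]{Mossel}, in the form given for arbitrary binary trees in \cite[Proposition 2.3]{DMR}. Averaging over the random tie-breaking makes the estimator a function of the leaves.

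\begin{lemma}[\cite{Mossel,DMR}]\label{lem:majority}
For every $g_1<g^*$ there is $\beta>0$ with the following property. Every rooted binary tree, with root $v$, has an odd function $F$ of the leaf states such that $|F|\le1$ and $\E[F\mid\sigma_v=1]\ge\beta$ for all choices of lengths at most $g_1$.
\end{lemma}

\begin{proposition}\label{prop:decoder}
Every rooted binary tree with at most $n$ leaves has the following decoders, each with error at most $2\tau^2$.
\begin{enumerate}
\item A decoder of positive weight, which is at least $\exp(-n^{19\tau^2})$ for $n\ge n_0(g,\tau)$.
\item If the actual lengths are at most $g_1<g^*$, a decoder of weight at least $w(g,g_1,\tau)>0$. It depends only on the topology and on the nominal lengths within $J(g_1,\tau)$ edges of the root.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\Phi$ is increasing. From $\ln\cosh u\le u-\ln2+e^{-2u}$ and $\ln\cosh u\le u^2/2$ we get
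\[
\Phi(r)\le r-\tfrac13\ \ (r\ge1),\qquad\Phi(r)\le\tfrac23r\ \ (\tau\le r\le1),\qquad\Phi(r)\le2\tau^2\ \ (r\le\tau).
\]
So $J=\lceil3r_0\rceil+O_\tau(1)$ rounds reduce an error $r_0$ to $2\tau^2$. Place decoders with error at most $r_0$ and weight at least $w_0$ at level $J$, and place $(\sigma_u,1)$ at any leaf $u$ above that level. Combining them by Lemma~\ref{lem:round} gives weight at least $(e^{-2g}w_0/2)^{2^J}$.

For Part 1, start from Lemma~\ref{lem:newman}. Then $2^J=O(n^{27\tau^2\ln2})$, and $27\ln2<19$. For Part 2, start from $(F,1)$ with $F$ as in Lemma~\ref{lem:majority}, so that $r_0=\ln(1/\beta)$ and $w_0=1$.
\end{proof}

\subsection{Two different trees differ locally}

Write $\ell(u,v)$ for the length of the path from $u$ to $v$. The next lemma lets us compare trees using short paths only. The obstacle is that a cherry of one tree may be split, in the other, by a subtree whose leaves are all far away. We show that this cannot happen to every cherry. Roch and Sly \cite{RochSly} also compare two trees through matching subtrees and local distance witnesses.

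\begin{lemma}\label{lem:local}
There is $L=L(f,g)$ with the following property. Let $(T,\ell)$ and $(T',\ell')$ have the same set of at least four leaves and lengths in $[f,g]$, and let $0<\eps<f$. Suppose that $|\ell(u,v)-\ell'(u,v)|\le\eps$ for all leaves $u,v$ with $\min(\ell(u,v),\ell'(u,v))\le L$. Then the trees have a common cherry, and the length of each of its two pendant edges differs by at most $2\eps$ between the trees.
\end{lemma}

\begin{proof}
Let $s=\lceil3g/f\rceil$, $j=s+4$ and $L=(s+4j)g$. Let $T'$ have $c$ cherries. By symmetry we may assume that $T$ has at least $c$ cherries.

Let $X_i$ be the set of vertices of $T'$ that are more than $i$ edges from every leaf. The internal vertices of $T'$ form a tree with $c$ leaves, whose vertices of degree three are those in $X_1$. So $|X_1|=c-2$. At least $2|X_{i+1}|$ edges meet $X_{i+1}$, and they form a forest with vertices in $X_i$. Hence $|X_i|\ge2|X_{i+1}|$, and $|X_j|\le2^{1-j}c$.

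Call an internal vertex $p$ of $T'$ \emph{bad} if one of its three branches has no leaf within $2j$ edges of $p$. That branch contains $2^{j-1}$ vertices exactly $j$ edges from $p$, and all of them are in $X_j$. Any vertex has at most $3\cdot2^{j-1}$ vertices exactly $j$ edges away. So there are at most $3|X_j|$ bad vertices. Each has at most $3\cdot2^{s-1}$ leaves within $s$ edges. Thus at most $9c/16$ leaves are within $s$ edges of a bad vertex. The cherries of $T$ are disjoint, so one of them, say $\{u,v\}$, contains no such leaf.

Since $\ell'(u,v)\le2g+\eps\le3g$, the path from $u$ to $v$ in $T'$ has at most $s$ edges. It therefore contains no bad vertex. For each interior vertex of this path, choose a leaf within $2j$ edges in the branch that leaves the path. These leaves, together with $u$ and $v$, are pairwise within $\ell'$-distance $L$.

Suppose that there are two interior vertices. Let $w,w'$ be their chosen leaves, with $w$ attached nearer to $u$. Then
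\[
\ell'(u,v)+\ell'(w,w')-\ell'(u,w)-\ell'(v,w')\ge2f .
\]
The same expression for $\ell$ is at most $-2f$, because $\{u,v\}$ is a cherry of $T$. This contradicts $\eps<f$. So $\{u,v\}$ is a cherry of $T'$ too. Let $w$ be the one chosen leaf. The pendant edge of $u$ has length $(\ell(u,v)+\ell(u,w)-\ell(v,w))/2$ in $T$, and likewise in $T'$. The two values differ by at most $3\eps/2$, and the same holds for $v$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

Take $L$ from Lemma~\ref{lem:local}, and put
\[
\eps=16(L+f)\delta/f,\qquad\tau=3\eps .
\]
Choose $\delta_0$ so that $\eps<\min(f,1/288)$ for $\delta\le\delta_0$. If $g<g^*$, require also that $g_1=g+2\delta_0<g^*$.

The hypotheses are the pairs $H=(T,\ell)$ with lengths in the grid $(f+\delta\mathbb Z)\cap[f,g]$. Each consists of all $2\delta$-mixtures on $(T,\ell)$. After rounding its nominal lengths, every model in the theorem belongs to a hypothesis. Fix $H=(T,\ell)$ and $H'=(T',\ell')$ with $T\ne T'$.

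\emph{A witness.} Call a clade \emph{shared} if it occurs in both trees, with the same leaves and rooted topology, and the nominal lengths of its corresponding edges differ by at most $2\eps$. Single leaves are shared. The leaf sets of two clades of $T$ are disjoint, are nested, or together cover all leaves. Two shared clades cannot cover all leaves, since then every split of $T$ would be a split of $T'$. So the maximal shared clades partition the leaves.

Replace each maximal shared clade by a leaf at its root. As $T\ne T'$, at least four leaves remain. The conclusion of Lemma~\ref{lem:local} fails for the reduced trees, since it would give a larger shared clade. Hence there are disjoint shared clades $X,Y$ whose roots are at nominal distances $a$ in $H$ and $a'$ in $H'$, where, after possibly exchanging $H$ and $H'$,
\[
a\le L\qquad\text{and}\qquad a'>a+\eps .
\]
The actual length of a path is between $1-2\delta/f$ and $1+2\delta/f$ times its nominal length. By the choice of $\eps$, the actual distance $\alpha$ between the two roots is at most $a+\eps/8$ in every component of $H$. It is at least $a+7\eps/8$ in every component of $H'$.

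\emph{The test.} Apply Proposition~\ref{prop:decoder} to $X$ and $Y$, with the nominal lengths of $H$. Under either hypothesis, the actual lengths in these clades are within $2\eps+2\delta\le\tau$ of those nominal lengths. So both decoders have error at most $18\eps^2\le\eps/16$. Let $w$ be the lower bound on their weights, and define
\[
t_{H,H'}=F_XF_Y-e^{-a-\eps/2}\,G_XG_Y .
\]
By the Markov property, its mean in a single component is
\[
\gamma_X\gamma_Y\Big(\frac{\phi_X\phi_Y}{\gamma_X\gamma_Y}\,e^{-\alpha}-e^{-a-\eps/2}\Big).
\]
The first term in the parentheses is at least $e^{-a-\eps/4}$ under $H$, and at most $e^{-a-3\eps/4}$ under $H'$. Thus the mean is at least $\eta$ under $H$ and at most $-\eta$ under $H'$, where
\[
\eta=w^2e^{-L}\big(e^{-\eps/2}-e^{-3\eps/4}\big).
\]
These bounds pass to mixtures by linearity. Put $t_{H',H}=-t_{H,H'}$, and apply Lemma~\ref{lem:tournament}.

\emph{Counting.} For arbitrary $g$, use Part 1 of Proposition~\ref{prop:decoder}. Then $\eta>0$ for every $n$, which proves Part 1 of the theorem. There are $\exp(O(n\log n))$ hypotheses, so for large $n$ it suffices to have
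\[
O(n\log n)\exp\big(4n^{19\tau^2}\big)\le\exp\big(n^{20\tau^2}\big)
\]
sites. As $\tau/\delta$ depends only on $f$ and $g$, this is the upper bound in Part 3.

For $g<g^*$ we may take $\delta=\delta_0$, since $N$ is nondecreasing in $\delta$. Use Part 2 of Proposition~\ref{prop:decoder}, so that $\eta$ is a constant. For fixed $H$, the function $t_{H,H'}$ is determined up to sign by two clades of $T$, boundedly many grid values, and the number $a$, which is a sum of at most $L/f$ grid values. Hence $Q=O(n^2)$, and $O(\log n)$ sites suffice.

Lemma~\ref{lem:tournament} does not require identically distributed sites, so these bounds also hold under no common mechanism. \qed

\section{Sequence Length in JC, K2 and K3}\label{sec:K3}

Identify the four states with $\mathbb Z_2\times\mathbb Z_2=\{0,a_1,a_2,a_3\}$. In the K3 model, $a_i$ is added to the state at rate $r_i$. Over an edge of length $t$ the state therefore changes by $\sum_i\xi_ia_i$, where the bits $\xi_i$ are independent and $\E(-1)^{\xi_i}=\theta^{(i)}=e^{-2r_it}$. So a K3 process is the sum of three independent CFN processes. Let $\chi_i$ be the nontrivial character with $\chi_i(a_i)=1$. These characters are eigenvectors of the transition matrix, with eigenvalues
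\begin{equation}\label{eq:eigen}
\big(\theta^{(2)}\theta^{(3)},\ \theta^{(1)}\theta^{(3)},\ \theta^{(1)}\theta^{(2)}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:K3}]
\emph{Part 1.} Suppose that $r_1=r_2$, so that $\chi_1$ and $\chi_2$ have the same eigenvalue. For four leaves consider the following form of Lake's invariant:
\[
t=\chi_1(\sigma_u)\chi_1(\sigma_v)\chi_2(\sigma_w)\chi_2(\sigma_z)-\chi_1(\sigma_u)\chi_2(\sigma_v)\chi_1(\sigma_w)\chi_2(\sigma_z).
\]
Let $b$ be the product of the $\chi_1$-eigenvalues of the four pendant paths of the quartet, and let $b'$ be the $\chi_3$-eigenvalue of its middle path. The mean of $t$ is $b(1-b')$ on $uv|wz$, is $-b(1-b')$ on $uw|vz$, and is $0$ on $uz|vw$.

A binary tree is the only one that displays all of its representative quartets \cite{ESSW}. There is one such quartet for each internal edge, formed by a nearest leaf in each of the four adjacent subtrees, with ties broken by label. So for $T\ne T'$, some quartet $uv|wz$ of $T$ has pendant paths of $O(\log n)$ edges and is not displayed by $T'$. For a suitable constant $C$, the mean of $t$ is then at least $4n^{-C}$ for all $\delta$-mixtures on $T$, and at most $0$ for all those on $T'$. Apply Lemma~\ref{lem:tournament} to the tests $t/2-n^{-C}$, with one hypothesis for each topology.

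\emph{Part 2.} As the length varies, \eqref{eq:eigen} traces a curve whose coordinates are exponentials with distinct nonzero exponents. No arc of this curve lies in a plane, so the convex hull of every arc has an interior point. Take a short arc around the length $g$, within $[g-\delta,g+\delta]$. The map \eqref{eq:eigen} is a homeomorphism of the positive octant, and $2gr_i>g^*$ for each $i$. Hence there are $L_1,L_2,L_3>g^*$ and $\delta'\in(0,g^*)$ with the following property. Every K3 transition matrix with $|\ln\theta^{(i)}+L_i|\le\delta'$ for $i=1,2,3$ is a finite convex combination of transition matrices of our model with lengths in $[g-\delta,g+\delta]$. The leaf distribution is linear in each edge matrix. So any finite mixture of trees of one topology with such matrices is a $\delta$-mixture with all nominal lengths equal to $g$.

Let $T$ and $T'$ differ by an NNI across an edge of depth at least $\lfloor\log_2n\rfloor-1$. For each $i$, Part 2 of Theorem~\ref{thm:lower} gives CFN $\delta'$-mixtures on $T$ and $T'$, with all nominal lengths $L_i$, at distance at most $\exp(-n^{\Omega(1)})$. On each tree, sample the three mixtures independently, read the states as bits $\xi_1,\xi_2,\xi_3$, and output $\sum_i\xi_ia_i$ at every leaf. This gives K3 $\delta$-mixtures on $T$ and $T'$. Their total variation distance is at most the sum of the three CFN distances, and the lower bound follows.

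\emph{Part 3.} The states $\chi_1(\sigma_v)$ follow the CFN model, with every length multiplied by $2(r_2+r_3)$. Apply Part 1 of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
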